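# A Spectral Representation of the Smoothing Function for P-Matrix Linear Complementarity Constraints, with an Average-Case $m^{3/8}$ Bound for Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing function of a P-matrix linear complementarity problem of order $m$ is the positive solution of $m$ quadratic equations. These equations have $2^m$ real solutions, one for each sign change of the data. We ask how fast a typical solution moves as the smoothing parameter decreases. We represent the solutions as the joint eigenvalues of explicit commuting symmetric matrices. For a symmetric positive definite matrix with condition number $\chi$, we deduce that the largest relative speed of a component, which can be of order $\sqrt m$, has mean $O(m^{3/8}\log(2m\chi))$. For such matrices we obtain a smoothing method that needs no starting point and reaches accuracy $\varepsilon$ by solving $O(m^{3/8}\log^4(2m\chi/\varepsilon))$ linear systems in exact arithmetic, on average over the sign changes of arbitrary data.

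**Key words.** P-matrix linear complementarity problem, smoothing function, central path, multiparameter eigenvalue problem, sign-invariant model.

**AMS subject classifications.** 90C33, 90C51.

## 1 Introduction

Our starting point is the mathematical program

$$\begin{array}{ll}\text{minimize} & f(x,y)\\ \text{subject to} & x\in X,\ \ y\ge0,\ \ Nx+My+q\ge0,\ \ y^T(Nx+My+q)=0,\end{array}\tag{1.1}$$

where $X\subseteq R^n$ and $M\in R^{m\times m}$ is a P-matrix. Fix $x$ and put $b=Nx+q$. The lower level problem, denoted LCP$(M,b)$, has exactly one solution $y(x)$. Chen and Fukushima [4] replace it by the smoothing function $y_\mu(x)$, $\mu>0$, which is the unique positive solution of

$$y_i(My+b)_i=\mu^2,\qquad i=1,\dots,m\tag{1.2}$$

[4, Proposition 2.1]. They show that $y_\mu(x)$ is Lipschitz in $\mu$, uniformly in $x$. They also show that its components are convex in $x$ when $M$ is triangular with nonpositive off-diagonal entries.

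System (1.2) has other solutions. For $\sigma\in\{-1,1\}^m$, let $\Sigma=\operatorname{diag}(\sigma_i)$. Since $\Sigma M\Sigma$ is again a P-matrix, (1.2) has exactly one solution $y_\mu^\sigma$ with sign pattern $\sigma$, and $\Sigma y_\mu^\sigma$ is the smoothing function of LCP$(\Sigma M\Sigma,\Sigma b)$. How are these $2^m$ functions related, and how fast does a typical one move?

We measure speed by

$$v^\sigma(\mu)=\max_i\Big|\mu\frac{\partial}{\partial\mu}\log|(y_\mu^\sigma)_i|\Big|,$$

and write $\mathbb E$ for the mean over all $\sigma$. Suppose that $M$ is symmetric, and hence positive definite. Then $v^\sigma(\mu)\le2\sqrt m$, and this order is attained. Let $\chi$ be any number with

$$\chi\ge\max_i M_{ii}(M^{-1})_{ii},\tag{1.3}$$

for instance the spectral condition number of $M$, and put

$$\beta=11\,m^{3/8}\sqrt{(1+\log m)(1+\log(m\chi))}.$$

Our main result is that, for symmetric $M$,

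$$\mathbb E\,v^\sigma(\mu)\le2\beta\qquad\text{for all } b\in R^m,\ \mu>0.$$

This leads to a method that solves, on average, $m^{3/8}$ linear systems up to logarithmic factors.

The curve $\mu\mapsto y_\mu(x)$ is the central path. The standard worst-case bound for following it in a monotone problem is $O(\sqrt m\log(1/\varepsilon))$ iterations [9]; see [10] for recent work on the worst case. Vladu [17] reduced the exponent to $1/3$ for symmetric M-matrices.

Averaging over $\sigma$ is the classical sign-invariant model. In it, Todd [16] obtained a quadratic bound on the expected number of pivots. Dedieu, Malajovich and Shub [6] bounded the average total curvature of the central paths of a linear program, also by treating all sign patterns together. For a different random model of linear programs, an expected $O(\sqrt m\log m)$ interior point iterations were proved in [1]. Smaller exponents were anticipated in [11] under heuristic assumptions; see [7, Section 1.6]. We know of no earlier bound in the sign-invariant model that has an exponent below $1/2$, covers all symmetric positive definite matrices, and depends polylogarithmically on the conditioning and the accuracy. We claim no improvement in the worst case.

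The connection with eigenvalues arises because (1.2) can be written as

$$\det\begin{pmatrix}y_i&\mu\\ \mu&(My+b)_i\end{pmatrix}=0,\qquad i=1,\dots,m.$$

For a P-matrix this is a right definite multiparameter eigenvalue problem. The existence of associated commuting operators is therefore an instance of Atkinson's theory [2], summarized in [8]. We need their entries, and derive them directly.

Section 2 gives this representation for all P-matrices. Section 3 proves the bound on the mean speed for symmetric matrices, and shows that neither the averaging nor the symmetry can be dropped. Section 4 presents the smoothing method.

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, and $\|z\|_A^2=z^TAz$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For $S\subseteq\{1,\dots,m\}$, we write $S+k=S\cup\{k\}$ and $S-k=S\setminus\{k\}$, and $S\oplus k$ is the symmetric difference of $S$ and $\{k\}$. The mean over all subsets is $\mathbb E_S$. A maximum over the empty set is zero.

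## 2 A spectral representation of $y_\mu(x)$

In this section $M$ is any P-matrix. Let

$$d(S)=\det M_{SS},\qquad d(\emptyset)=1,\qquad r_k(S)=\frac{d(S+k)}{d(S-k)}>0.$$

Let $\bar y(S)$ be the complementary basic solution, defined by $\bar y_j=0$ for $j\notin S$ and $(M\bar y+b)_j=0$ for $j\in S$. Let $u^k(S)$ be the unique vector $u$ such that

$$u_j=0\ \ (j\notin S+k),\qquad (Mu)_j=0\ \ (j\in S-k),\qquad (Mu)_k=r_k(S)^{1/2}.\tag{2.1}$$

By Cramer's rule, its $k$th component is $r_k(S)^{-1/2}$. Neither $r_k(S)$ nor $u^k(S)$ changes when $S$ is replaced by $S\oplus k$.

For $j=1,\dots,m$, define a matrix $H_j=H_j(b,\mu)$, with rows and columns indexed by the subsets of $\{1,\dots,m\}$, by

$$(H_j)_{S,S}=\bar y_j(S),\qquad (H_j)_{S,S\oplus k}=\mu\,u^k_j(S).$$

All other entries are zero. Thus $H_j$ is symmetric and depends linearly on $(b,\mu)$.

**Theorem 2.1** *Let $M$ be a P-matrix and $\mu>0$. Let $\psi^\sigma$ be the unit vector whose components $\psi^\sigma_S$ are positively proportional to*

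$$d(S)^{1/2}\prod_{k\in S}\frac{(y_\mu^\sigma)_k}{\mu}.$$

*Then the vectors $\psi^\sigma$ form an orthonormal basis, and*

$$H_j\psi^\sigma=(y_\mu^\sigma)_j\,\psi^\sigma\qquad\text{for all } j \text{ and } \sigma.$$

*In particular, $H_1,\dots,H_m$ commute.*

Proof: Write $y=y_\mu^\sigma$, $w=My+b$ and $\psi=\psi^\sigma$. For every $S$,

$$y=\bar y(S)+\sum_{k\in S}r_k(S)^{-1/2}w_k\,u^k(S)+\sum_{k\notin S}r_k(S)^{1/2}y_k\,u^k(S).$$

Indeed, by (2.1), the two sides have the same components outside $S$, and their images under $z\mapsto Mz+b$ have the same components in $S$. They are equal because $M_{SS}$ is nonsingular.

Since $w_k=\mu^2/y_k$, the coefficient of $u^k(S)$ is $\mu\psi_{S\oplus k}/\psi_S$ for every $k$. Hence

$$\psi_S\,y=\psi_S\,\bar y(S)+\mu\sum_{k=1}^m\psi_{S\oplus k}\,u^k(S),\tag{2.2}$$

which says that $H_j\psi=y_j\psi$ for all $j$. Two different solutions differ in some component $j$, so their eigenvectors are orthogonal by the symmetry of $H_j$. There are $2^m$ of them. ∎

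We next express the derivatives of $y=y_\mu^\sigma$ through $\psi=\psi^\sigma$. Put

$$Y=\operatorname{diag}(y_i),\qquad J=M+\mu^2Y^{-2}.$$

The matrix $J$ is the Jacobian of the equations $(My+b)_k-\mu^2/y_k=0$. It is a P-matrix, so $y$ depends smoothly on the data.

**Lemma 2.1** *For every $i$,*

$$\frac{\mu}{y_i}J^{-1}e_i=\sum_{S\ni i}\psi_{S-i}\,\psi_S\,u^i(S).\tag{2.3}$$

Proof: Give the $k$th equation its own parameter $\mu_k$, close to $\mu$. Use $y_k/\mu_k$ in the definition of $\psi$, and $\mu_ku^k_j(S)$ in that of $H_j$. The preceding proof still gives $H_j\psi=y_j\psi$. As $\psi$ is a unit vector, differentiating $y_j=\psi^TH_j\psi$ yields

$$\frac{\partial y_j}{\partial\mu_i}=\psi^T\frac{\partial H_j}{\partial\mu_i}\psi=2\sum_{S\ni i}\psi_{S-i}\,\psi_S\,u^i_j(S).\tag{2.4}$$

Implicit differentiation gives $J\,\partial y/\partial\mu_i=(2\mu_i/y_i)e_i$. Comparing the two formulas proves (2.3). ∎

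For quadratic programs, the weights $\psi_S^2$ also occur in the formula of Pfrommer et al. [14, Lemma 4.5] for the Jacobian of a barrier solution. What matters below is that the vectors $\psi^\sigma$ for different $\sigma$ are orthogonal. A first consequence concerns the two results of [4] quoted in Section 1.

**Corollary 2.1** *Let $M$ be a P-matrix, and let $\xi^\sigma$ be the solutions of (1.2) for $b=0$ and $\mu=1$.*

1. *The least $\kappa$ such that $\|y_\mu^\sigma-y_{\mu'}^\sigma\|\le\kappa|\mu-\mu'|$ for all $b$, all $\sigma$ and all $\mu,\mu'>0$ is $\max_\sigma\|\xi^\sigma\|$.*
2. *If $f$ is convex on $R^n\times R^m$, then $x\mapsto\mathbb E f(x,y_\mu^\sigma(x))$ is convex.*

Proof: For a unit vector $\phi$, let $R_\phi(b,\mu)$ have components $\phi^TH_j(b,\mu)\phi$. This vector is linear in $(b,\mu)$, and Theorem 2.1 gives

$$R_\phi(b,\mu)=\sum_\sigma(\phi^T\psi^\sigma)^2y_\mu^\sigma.$$

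1. Summing (2.4) over $i$ gives $\partial y/\partial\mu=R_\psi(0,1)$, which is a convex combination of the $\xi^\sigma$. The resulting bound is attained for $b=0$.

2. Let $\phi$ run through any orthonormal basis. Jensen's inequality gives

$$\sum_\phi f(x,R_\phi(Nx+q,\mu))\le\sum_\sigma f(x,y_\mu^\sigma(x)),$$

with equality for the eigenbasis at $x$. The right-hand side is therefore a maximum of convex functions of $x$. ∎

## 3 Average-case analysis

We now assume that $M$ is symmetric positive definite. By (2.1), $\|u^k(S)\|_M=1$. For $i\ne k$, put $T=S\setminus\{i,k\}$ and

$$\rho_{ik}(S)=u^i(T)^TMu^k(T).$$

Let $\Gamma(S)$ be the Gram matrix with entries $u^i(S)^TMu^k(S)$, and let $\Lambda(S)$ be its largest eigenvalue. We say that $S$ *separates* $i$ and $k$ if it contains exactly one of them.

**Lemma 3.1** *Let $i\ne k$ and $\rho=\rho_{ik}(S)$. Then*

$$r_k(S+i)=(1-\rho^2)\,r_k(S-i),\tag{3.1}$$

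$$\|u^k(S\oplus i)-u^k(S)\|_M^2\le2\rho^2.\tag{3.2}$$

*Moreover, $\Gamma_{ik}(S)=0$ if $S$ separates $i$ and $k$, and $|\Gamma_{ik}(S)|=|\rho|$ otherwise.*

Proof: The vector $u^k(T)-\rho u^i(T)$ is supported on $T+i+k$. It is $M$-orthogonal to $u^i(T)$ and to the vectors supported on $T$, and hence to all vectors supported on $T+i$. Its $k$th component is $r_k(T)^{-1/2}>0$. Therefore

$$u^k(T+i)=\frac{u^k(T)-\rho\,u^i(T)}{\sqrt{1-\rho^2}}.$$

Comparing $k$th components gives (3.1). The left-hand side of (3.2) equals $2-2\sqrt{1-\rho^2}\le2\rho^2$. The displayed formula, together with its counterpart for $u^i(T+k)$, shows that $\Gamma_{ik}$ takes the values $\rho,0,0,-\rho$ at $T$, $T+i$, $T+k$, $T+i+k$, respectively. ∎

Let $\ell_k(S)=\log r_k(S)$. By (3.1), $\ell_k$ is nonincreasing with respect to inclusion. It runs from $\log M_{kk}$ down to $-\log(M^{-1})_{kk}$, so its range has length at most $\log\chi$. Also

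$$\rho_{ik}(S)^2\le\ell_i(S-k)-\ell_i(S+k).\tag{3.3}$$

Define

$$h(S)=\max_i\sum_{k:\ S\text{ separates }i,k}\rho_{ik}(S)^2,\qquad L=1+\log(m\chi).$$

The trivial upper bound for both $\Lambda(S)$ and $h(S)$ is $m$. Monotonicity gives a better bound on their means. The first step is the usual estimate for the total influence of a monotone function [13, Chapter 2].

**Lemma 3.2** *We have $\mathbb E_S\Lambda(S)\le2m^{3/4}L$ and $\mathbb E_Sh(S)\le6m^{3/4}L$.*

Proof: Let $\epsilon_k=1$ for $k\notin S$ and $\epsilon_k=-1$ for $k\in S$. Let $c_i$ be the midpoint of the range of $\ell_i$. By (3.3),

$$\mathbb E_S\sum_{k\ne i}\rho_{ik}(S)^2\le2\,\mathbb E_S\Big[(\ell_i(S)-c_i)\sum_{k\ne i}\epsilon_k\Big]\le\sqrt m\log\chi.$$

Lemma 3.1 gives $\Lambda(S)\le1+(\sum_{i\ne k}\rho_{ik}(S)^2)^{1/2}$. Hence $\mathbb E_S\Lambda(S)\le1+m^{3/4}\sqrt{\log\chi}$, which proves the first bound.

For the second, put

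$$h_i(S)=\sum_{k\notin S+i}\rho_{ik}(S)^2,\qquad \Psi(S)=\sum_k\ell_k(S).$$

Let $U\subseteq S$, $i\in S$ and $k\notin S$. By (3.1) and monotonicity,

$$1-\rho_{ik}(S)^2=\frac{r_k(S)}{r_k(S-i)}\ge\frac{r_k(S)}{r_k(U+i)}\cdot\frac{r_k(U+i)}{r_k(U-i)}\ge\frac{r_k(S)}{r_k(U)}\big(1-\rho_{ik}(U)^2\big).$$

For $a,a'\in(0,1]$ we have $1-aa'\le-\log a+(1-a')$. Summing over $k\notin S$ and adding nonnegative terms, we obtain

$$h_i(S)\le\Psi(U)-\Psi(S)+h_i(U)\qquad(i\in S,\ U\subseteq S).\tag{3.4}$$

Similarly, $r_k(S-i)\le r_k(\emptyset)$ gives

$$h_i(S)\le\Psi(\emptyset)-\Psi(S)\qquad(i\in S).\tag{3.5}$$

Now order the indices uniformly at random. Let $U_t$ consist of the first $t$ of them, with $U_t=\emptyset$ for $t\le0$. Let $\nu$ be an independent binomial variable with parameters $m$ and $1/2$. Then $U_\nu$ is a uniformly distributed subset, and each value of $\nu$ has probability at most $m^{-1/2}$. We write $\mathrm E$ for expectation in this experiment.

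Fix $i$. Let $k$ be the index in position $t+1$, and put $X_t=\rho_{ik}(U_t)^2$, or $X_t=0$ if $k=i$. Then $0\le X_t\le1$, and (3.3) gives $\sum_tX_t\le\log\chi$. Given the first $t$ indices, $X_t$ has mean $h_i(U_t)/(m-t)$. Since $\exp(-a)\le1-a/2$ on $[0,1]$, the conditional mean of

$$\exp\big(h_i(U_t)/(2m)-X_t\big)$$

is at most 1. Thus $Z_i=\sum_{t=0}^{m}h_i(U_t)$, whose last term is zero, satisfies $\mathrm E\exp(Z_i/(2m))\le\chi$. Summing over $i$ and applying Jensen's inequality, we get

$$\mathrm E\max_iZ_i\le2m\log(m\chi).\tag{3.6}$$

Let $l=\lceil m^{1/4}\rceil$. If $\nu\ge l-1$, average (3.4) with $S=U_\nu$ over $U=U_{\nu-l+1},\dots,U_\nu$. Otherwise use (3.5). In either case,

$$\max_{i\in U_\nu}h_i(U_\nu)\le\Psi(U_{\nu-l+1})-\Psi(U_\nu)+\frac1l\max_iZ_i.$$

The decrements $\Psi(U_{t-1})-\Psi(U_t)$ are nonnegative and have sum at most $m\log\chi$. For a fixed order, each enters the difference above with probability at most $(l-1)m^{-1/2}\le m^{-1/4}$. Together with (3.6), this shows that

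$$\mathbb E_S\max_{i\in S}h_i(S)\le3m^{3/4}L.\tag{3.7}$$

It remains to treat $i\notin S$. By (3.1),

$$1-\rho_{ik}(S)^2=\frac{d(T)\,d(T+i+k)}{d(T+i)\,d(T+k)}.$$

The principal minor of $M^{-1}$ on a set is the minor of $M$ on the complementary set, divided by $\det M$. So $\rho_{ik}(S)^2$ is unchanged if we replace $M$ by $M^{-1}$ and $S$ by its complement. Condition (1.3) is unchanged too. Hence (3.7) for $M^{-1}$ bounds the mean of $\max_{i\notin S}\sum_{k\in S}\rho_{ik}(S)^2$. Adding the two estimates completes the proof. ∎

The next lemma is a form of the noncommutative Khintchine inequality. We prove it by a pairing argument in the manner of Buchholz [3].

**Lemma 3.3** *For $i=1,\dots,m$, let $C_i$ be a real matrix whose nonzero entries lie in positions $(S,S\oplus i\oplus k)$ with $k\ne i$. Suppose that all its rows and columns have norm at most 1. Then, for any orthonormal basis $\{\psi^\sigma\}$,*

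$$\mathbb E\max_i\|C_i\psi^\sigma\|^2\le2.72\,(1+\log m).$$

Proof: Let $C=C_i$ and let $l\ge1$ be an integer. The trace of $(C^TC)^l$ is a sum of products $c_1\cdots c_{2l}$ over closed walks $S_0,\dots,S_{2l}=S_0$. Here $S_t=S_{t-1}\oplus i\oplus k_t$, and $c_t$ is the $(S_{t-1},S_t)$ entry of $C^T$ for odd $t$ and of $C$ for even $t$.

Each label $k$ occurs an even number of times in a closed walk. So the steps can be paired in such a way that paired steps have equal labels. Fix one of the $(2l-1)!!\le l^l$ pairings, and call the earlier step of each pair *opening* and the later one *closing*. Summing over the walks compatible with this pairing, we have

$$\sum\prod_t|c_t|\le\Big(\sum\prod_{t\text{ opening}}c_t^2\Big)^{1/2}\Big(\sum\prod_{t\text{ closing}}c_t^2\Big)^{1/2}.$$

A compatible walk is determined by $S_0$ and its opening labels, and $S_{t-1}$ depends only on $S_0$ and the opening labels before $t$. In the first factor, sum over the opening labels from the last to the first. Each summation gives the squared norm of a row or column of $C$, which is at most 1. Summing finally over $S_0$ gives at most $2^m$. Reading the walk backwards gives the same bound for the closing steps. Hence $\operatorname{tr}(C^TC)^l\le2^ml^l$.

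For a unit vector $\psi$ we have $\|C\psi\|^{2l}\le\psi^T(C^TC)^l\psi$. Therefore $\mathbb E\|C_i\psi^\sigma\|^{2l}\le l^l$, and

$$\mathbb E\max_i\|C_i\psi^\sigma\|^2\le(m\,l^l)^{1/l}=m^{1/l}\,l.$$

Take $l=\lfloor1+\log m\rfloor$. ∎

We can now prove the main result. Its second part concerns changes of the matrix, and will provide a starting point in Section 4.

**Theorem 3.1** *Let $M$ be symmetric positive definite, let $\chi$ satisfy (1.3), and let $\mu>0$.*

1. *For every $b\in R^m$, we have $\mathbb E\,v^\sigma(\mu)\le2\beta$.*
2. *If $b=0$ and $Q$ is a fixed symmetric matrix with $0\preceq Q\preceq M$, then $\mathbb E\|Y^{-1}J^{-1}Qy\|_\infty\le\beta$, where $y=y_\mu^\sigma$.*

Proof: In part 1, put $Q=M$. In both parts, let

$$p=Y^{-1}J^{-1}(Qy+b).$$

Since $\mu J\,\partial y/\partial\mu=2(My+b)$, we have $v^\sigma(\mu)=2\|p\|_\infty$ in part 1. So it suffices to prove $\mathbb E\|p\|_\infty\le\beta$.

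For $i\in S$ we have $u^i(S)^T(Q\bar y(S)+b)=0$. In part 1 this holds because $u^i(S)$ is supported on $S$, where $M\bar y(S)+b$ vanishes. In part 2, both $\bar y(S)$ and $b$ are zero. Put $G_{ik}(S)=u^i(S)^TQu^k(S)$. Using the symmetry of $J$, then (2.3), and then (2.2), we find

$$p_i=\frac1\mu\sum_{S\ni i}\psi_{S-i}\,\psi_S\,u^i(S)^T(Qy+b)=\sum_{S\ni i}\sum_{k=1}^mG_{ik}(S)\,\psi_{S-i}\,\psi_{S\oplus k}.$$

The terms with $k=i$ add up to a number in $[0,1]$. The others add up to $\psi^TA_i\psi$, where $A_i$ has the entry $G_{ik}(S)$ in position $(S-i,S\oplus k)$ for $S\ni i$ and $k\ne i$. The matrices $A_i$ do not depend on $\sigma$.

We estimate their rows and columns. Fix a subset $V$.

- If $i\notin V$, then column $V$ of $A_i$ is zero, and row $V$ has the entries $G_{ik}(V\oplus i)$, $k\ne i$.
- If $i\in V$, then row $V$ is zero, and column $V$ has the entries $G_{ik}(V\oplus k)$, $k\ne i$.

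In each case only one of the two vectors in $G_{ik}(V)$ has been changed. Since $|u^TQu'|\le\|u\|_M\|u'\|_M$, inequality (3.2) shows that the entry differs from $G_{ik}(V)$ by at most $\sqrt2\,|\rho_{ik}(V)|$.

We have $0\preceq G(V)\preceq\Gamma(V)$, and $\Gamma(V)$ has unit diagonal. Hence

$$\sum_kG_{ik}(V)^2=(G(V)^2)_{ii}\le\Lambda(V)G_{ii}(V)\le\Lambda(V).$$

The same estimate holds for $\Gamma(V)$, so Lemma 3.1 gives $\sum_{k\ne i}\rho_{ik}(V)^2\le\Lambda(V)+h(V)$. Consequently, for every $i$, the squares of the entries in row $V$ and column $V$ of $A_i$ add up to at most

$$W(V):=6\Lambda(V)+4h(V).$$

By Lemma 3.2, $\mathbb E_SW(S)\le36m^{3/4}L$.

Move each nonzero entry of $A_i$ from $(V,V')$ to the vacant position $(V',V)$ whenever $W(V)<W(V')$. This does not change the quadratic form. Then divide each row $V$ by $W(V)^{1/2}$, and call the result $C_i$. An entry joining $V$ and $V'$ has been divided by $\max\{W(V),W(V')\}^{1/2}$. Thus $C_i$ satisfies the hypotheses of Lemma 3.3, and

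$$\|p\|_\infty\le1+\Big(\sum_VW(V)\psi_V^2\Big)^{1/2}\max_i\|C_i\psi\|.$$

By Theorem 2.1, $\mathbb E(\psi^\sigma_V)^2=2^{-m}$ for every $V$. The Cauchy–Schwarz inequality and Lemma 3.3 now give

$$\mathbb E\|p\|_\infty\le1+\sqrt{36m^{3/4}L\cdot2.72(1+\log m)}\le\beta.\qquad∎$$

For a single sign pattern, the vector $p$ in part 1 equals $(I+\mu^{-2}YMY)^{-1}e$. Hence

$$v^\sigma(\mu)\le2\sqrt m.\tag{3.8}$$

Two examples with $m\ge2$ show why Theorem 3.1 needs both the mean and the symmetry.

**Example 3.1** Let $M=I-B$, where $B_{im}=B_{mi}=1/(2\sqrt{m-1})$ for $i<m$ and all other entries of $B$ are zero. The eigenvalues of $M$ lie in $[1/2,3/2]$. For $b=e-Me$ and $\mu=1$, the positive solution is $y=e$, and $p=(2I-B)^{-1}e\ge Be/4$. Its speed is at least $\sqrt{m-1}/4$.

**Example 3.2** Let $M$ be Murty's lower triangular matrix [12], with 1 on the diagonal and 2 below it. It is a monotone P-matrix, and $M_{ii}(M^{-1})_{ii}=1$. Let $b=-2\sqrt{m-1}\,e_m$ and $s_k=y_1+\dots+y_k$. For $k<m$, equation (1.2) reads $s_k^2-s_{k-1}^2=\mu^2$, so $s_k=\sigma_k\sqrt k\,\mu$. If $\sigma_{m-1}=1$, the last equation is

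$$y_m\big(y_m+2\sqrt{m-1}\,(\mu-1)\big)=\mu^2.$$

At $\mu=1$ the derivative of $\log|y_m|$ is $1-\sigma_m\sqrt{m-1}$. Thus $\mathbb E\,v^\sigma(1)\ge(\sqrt{m-1}-1)/2$.

## 4 An application

We apply Theorem 3.1 to the solution of the lower level problem for a fixed $x$. Bounding the number of iterations by an integral along the central path goes back to Sonnevend, Stoer and Zhao [15]. Our speed is measured in the maximum norm, so we need a corrector that works throughout a box. We use a clipped chord iteration, related in spirit to the box-constrained Newton method of [5].

For a symmetric positive definite $A$ and $c\in R^m$, let $z(A,c)$ be the positive solution of $z_i(Az+c)_i=1$, $i=1,\dots,m$. For positive vectors, let $\delta(a,z)=\max_i|\log(a_i/z_i)|$. Put $\varphi(t)=\bar t+1/\bar t$, where $\bar t$ is the point of $[5/6,6/5]$ nearest to $t$, and apply $\varphi$ to vectors componentwise.

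**Corrector.** Given $A$, $c$ and a reference vector $a>0$, let $D=\operatorname{diag}(a_i)$ and $l=5+\lceil\log_2\sqrt m\rceil$. Starting from $\zeta^0=e$, compute

$$\zeta^{j+1}=(I+DAD)^{-1}\big(\varphi(\zeta^j)-Dc\big),\qquad j=0,\dots,l-1.$$

If $\|\zeta^l-\zeta^{l-1}\|\le0.005$ and $\|\zeta^l-e\|_\infty\le0.1$, the corrector *succeeds* and returns $a^+=D\zeta^l$. Otherwise it *fails*.

**Lemma 4.1** *Let $z=z(A,c)$. If $\delta(a,z)\le0.05$, the corrector succeeds. Whenever it succeeds, $\delta(a^+,z)\le0.01$ and $\|a^+-z\|_A\le1$.*

Proof: The function $\varphi$ has Lipschitz constant less than $1/2$, and $P=(I+DAD)^{-1}$ has norm at most 1. So the iteration is a contraction with factor $1/2$, and it has a unique fixed point $\zeta^*$. A point $\zeta\in[5/6,6/5]^m$ is fixed if and only if $D\zeta=z$.

If $\delta(a,z)\le0.05$, then $\zeta^*=D^{-1}z$ and $\|\zeta^*-e\|_\infty\le0.052$. Hence $\|\zeta^j-\zeta^*\|\le0.052\sqrt m\,2^{-j}$, and both tests are passed.

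Conversely, success implies $\|\zeta^l-\zeta^*\|\le0.005$ and $\|\zeta^{l-1}-\zeta^*\|\le0.01$. Then $\|\zeta^*-e\|_\infty\le0.105$, so $D\zeta^*=z$ and $\delta(a^+,z)\le0.005/0.895<0.01$. Finally, $PDADP\preceq I$ gives

$$\|a^+-z\|_A\le\|\varphi(\zeta^{l-1})-\varphi(\zeta^*)\|\le1.\qquad∎$$

Let $M$ be symmetric positive definite, $b\ne0$ and $0<\varepsilon<1$. The method receives $\tilde M=\Sigma M\Sigma$, $\tilde b=\Sigma b$, $\chi$ and $\varepsilon$. By a positive diagonal scaling of the variables and a scaling of $b$, we may assume that $M$ has unit diagonal and $\|b\|_{M^{-1}}=1$. These scalings commute with sign changes. They preserve (1.3) and the relative error in Theorem 4.1 below. Taking traces of $M$ and $M^{-1}$, we obtain

$$\frac1{m\chi}I\preceq M\preceq mI.$$

Put

$$t_0=100m^2,\quad t_1=\frac1{m\chi},\quad \mu_*=\frac{\varepsilon}{2\sqrt m},\quad s_0=-\log\Big(1+\frac{t_0}{t_1}\Big),\quad s_1=\log\Big(1+\frac1{\mu_*}\Big).$$

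We follow the path $z(s)=z(A(s),c(s))$, where

$$(A(s),c(s))=\begin{cases}\big(\tilde M+t_1(\exp(-s)-1)I,\ 0\big), & s_0\le s\le0,\\ \big(\tilde M,\ (\exp(s)-1)\tilde b\big), & 0\le s\le s_1.\end{cases}$$

Its second part is a rescaling of the smoothing function: $z(s)=\Sigma y_\mu^\sigma/\mu$ with $1/\mu=\exp(s)-1$. For $s\ne0$, let $\omega(s)=\max_i|z_i'(s)/z_i(s)|$.

**Lemma 4.2** *For $s\ne0$ we have $\omega(s)\le4\sqrt m$ and $\mathbb E\,\omega(s)\le3\beta$. Moreover, $\delta(t_0^{-1/2}e,z(s_0))\le0.01$.*

Proof: For $z=z(A,c)$, put $Z=\operatorname{diag}(z_i)$ and $J=A+Z^{-2}$. Since $Z^{-2}\preceq J$ and $A\preceq J$,

$$\|Z^{-1}J^{-1}g\|\le\|g\|_{A^{-1}}\qquad\text{for all } g\in R^m.\tag{4.1}$$

Let $s<0$. Then $Jz'=Qz$, where $Q=t_1\exp(-s)I\preceq A(s)$. By (4.1),

$$\omega(s)^2\le z^TQA^{-1}Qz\le z^TAz=m.$$

For $t\ge0$, the matrix $(M+tI)/(1+t)$ has unit diagonal and is a convex combination of $M$ and $I$. By the convexity of matrix inversion, $M+tI$ satisfies (1.3) with the same $\chi$. Part 2 of Theorem 3.1 therefore gives $\mathbb E\,\omega(s)\le\beta$.

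Let $s>0$ and $\nu=\exp(s)-1=1/\mu$. Then $z'=(\nu+1)\,\partial z/\partial\nu$. We have

$$\nu\frac{\partial}{\partial\nu}\log z_i=1-\mu\frac{\partial}{\partial\mu}\log|(y_\mu^\sigma)_i|.$$

Also $J\,\partial z/\partial\nu=-\tilde b$, so (4.1) gives $\|Z^{-1}\partial z/\partial\nu\|\le1$. Hence $\omega(s)\le v^\sigma(\mu)+2$. Both bounds now follow from (3.8) and part 1 of Theorem 3.1.

Finally, consider $z=z(I+\lambda\tilde M,0)$ for $0\le\lambda\le1/t_0$. This path runs from $e$ to $t_0^{1/2}z(s_0)$, and satisfies $\|z\|^2\le m$. By (4.1), its logarithmic derivative has norm at most $\|\tilde Mz\|\le m^{3/2}$. Since $m^{3/2}/t_0\le0.01$, the last assertion follows. ∎

**Algorithm 4.1** Divide $[s_0,s_1]$ into $K=\lceil200\sqrt m\,(s_1-s_0)\rceil$ equal parts. Set $s=s_0$ and $a=t_0^{-1/2}e$.

1. Run the corrector with reference $a$ on the data at $s_1$. If it succeeds, return $\hat y=\mu_*a^+$.
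2. Otherwise, keeping the reference $a$, find by bisection adjacent grid points $s'<s''$ in $[s,s_1]$ such that the corrector succeeds at $s'$ and fails at $s''$.
3. Replace $s$ by $s'$ and $a$ by the vector returned at $s'$. Go to Step 1.

**Theorem 4.1** *Let $M$ be symmetric positive definite, let $\chi$ satisfy (1.3), and let $b\ne0$ and $0<\varepsilon<1$. In exact arithmetic, for every $\sigma$, Algorithm 4.1 returns $\hat y>0$ with*

$$\|\hat y-y^*\|_{\Sigma M\Sigma}\le\varepsilon\|b\|_{M^{-1}},$$

*where $y^*$ solves LCP$(\Sigma M\Sigma,\Sigma b)$. The mean over $\sigma$ of the number of linear systems solved is*

$$O\big(m^{3/8}\log^4(2m\chi/\varepsilon)\big),$$

*with an absolute constant. Up to diagonal scaling, the matrix of each system is $\Sigma M\Sigma$ plus a nonnegative diagonal matrix.*

Proof: By Lemmas 4.1 and 4.2, every iteration starts with $\delta(a,z(s))\le0.01$. In particular the corrector succeeds at $s$, so the bisection in Step 2 is well defined.

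Failure at $s''$ implies $\delta(a,z(s''))>0.05$, and hence $\int_s^{s''}\omega>0.04$. By Lemma 4.2, the integral of $\omega$ over one grid interval is at most $0.02$. Thus $\int_s^{s'}\omega>0.02$. The number of iterations is therefore at most $1+50\int_{s_0}^{s_1}\omega$, and its mean is at most

$$1+150\,\beta\,(s_1-s_0).$$

Each iteration makes $O(\log K)$ calls to the corrector, and each call solves $O(\log(2m))$ systems. One further system is needed to normalize $b$. Each of $\beta m^{-3/8}$, $s_1-s_0$, $\log K$ and $\log(2m)$ is $O(\log(2m\chi/\varepsilon))$. This proves the bound on the number of systems.

For the accuracy, let $y=\mu_*z(s_1)$, $w=\tilde My+\tilde b$ and $w^*=\tilde My^*+\tilde b$. These vectors and $y^*$ are nonnegative, so

$$\|y-y^*\|_{\tilde M}^2=(y-y^*)^T(w-w^*)\le y^Tw=m\mu_*^2.$$

Lemma 4.1 gives $\|\hat y-y\|_{\tilde M}\le\mu_*$. The total error is at most $2\sqrt m\,\mu_*=\varepsilon$. ∎

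The optimality conditions of a linear program with constraint matrix $B$, regularized in the primal and dual variables with a parameter $\eta>0$, can be brought into this form. Exchanging $y_i$ and $(My+b)_i$ in the dual block turns

$$\begin{pmatrix}\eta I&-B^T\\ B&\eta I\end{pmatrix}\quad\text{into}\quad\frac1\eta\begin{pmatrix}\eta^2I+B^TB&-B^T\\ -B&I\end{pmatrix}.$$

The exchange commutes with sign changes. The new matrix is symmetric positive definite, and its inverse has diagonal blocks $I/\eta$ and $(\eta^2I+BB^T)/\eta$. Hence Theorem 4.1 applies to it with $\chi=1+\|B\|^2/\eta^2$.

We do not know whether the exponent $3/8$ is best possible in either Theorem 3.1 or Theorem 4.1.
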